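# Hypothesis Verification Against Arbitrarily Many Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Checking a hypothesis through sequentially selected experiments is a basic task in anomaly detection and model validation. For a fixed finite model, Kartik, Nayyar and Mitra showed that confidence in the true hypothesis grows at best at rate $R^*$, the value of a Kullback-Leibler game, and that an open-loop strategy attains this rate. In this paper, the numbers of hypotheses and experiments are unrestricted and may grow with the horizon. Verification is shown to remain possible at a cost independent of these numbers, and the best guaranteed rate is determined with its sharp constant. For experiments with $k$ outcomes, as $R^*\to0$, this rate is $\gamma R^*/\log(1/R^*)$, where $\gamma=\Gamma(b)(e/b)^b$ and $b=(k-1)/2$. For binary outcomes, $\gamma=\sqrt{2\pi e}$. The rate is approached by repeating an experiment while Pearson's statistic exceeds a threshold just above its null mean. The best open-loop guarantee is $2R^*/\log^2(1/R^*)$, so feedback is worth an unbounded factor. The converse rests on a sharp multiscale form of Wald's inequality.

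## I. Introduction

An agent that favors one hypothesis must still rule out all the others. Kartik, Nayyar and Mitra [1] isolated this task and called it *hypothesis verification*. They measured progress by the posterior log-odds of the favored hypothesis and found the optimal growth rate $R^*$. In their limit, the number of alternatives does not matter and neither does feedback. Their simulations nevertheless favored adaptive strategies, and they raised the problem of designing strategies for the non-asymptotic regime.

That limit fixes the model and lets the horizon grow. In many applications the model is far larger than the horizon. A device may deviate from its specification at any subset of its inputs, and a predicted response curve may be wrong in an arbitrary way. Guarantees based on a union bound over the alternatives are then empty. This leaves three questions: whether $R^*$ still governs verification, how much feedback helps, and what the agent should do.

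We answer these questions by allowing the model to depend on the horizon. The contributions are the following.

1. We determine the confidence rate that can be guaranteed over all models with a given $R^*$. For fixed $k$ and a fixed likelihood-ratio bound, it is $(\gamma+o(1))R^*/\log(1/R^*)$ as $R^*\to0$.
2. We construct strategies that approach this rate. Given the max-min distribution on experiments, they never refer to an individual alternative.
3. We show that the corresponding open-loop rate is $(2+o(1))R^*/\log^2(1/R^*)$.
4. We show that in *every* model, $1/R^*$ determines the sample complexity of verification up to a factor $O(\log(2+1/R^*))$. This factor is already necessary with polynomially many hypotheses.

Section II states the problem and the main theorem. Section III solves an optimal stopping problem for a single experiment. Section IV proves the converse, and Section V designs the strategies. Section VI treats the stopping time formulation, and Section VII concludes.

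### A. Prior Work

The game defining $R^*$ goes back to Chernoff [2], whose theory was extended in [3], [4]. Second-order results for fixed finite models are due to Keener [5] and to Lalley and Lorden [6]. The authors of [1] later obtained deterministic adaptive strategies [7] and non-asymptotic bounds for systems with at most one anomaly [8]. Recent work gives finite-sample bounds for elimination strategies [9] and first-order rates for general fixed classes [10]. The present question differs from these in requiring uniformity over all models.

The closest ideas come from property testing and from search among many populations. Dividing a budget among scales is Levin's work investment strategy [11, Sec. 8.2.4]. It is applied to Kullback-Leibler identity testing in [12], and that method yields dimension-free guarantees with polylogarithmic losses. Abandoning unpromising sources early is central to the search for a biased coin [13]–[15], where [15] treats unknown bias and frequency at the cost of additional logarithmic factors. Gong and Sellke [16] obtain sharp constants for a different problem, the selection of a good arm from an infinite reservoir. The new results here are the exact logarithmic orders for general verification, their constants and the matching converses.

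Several tools are classical. The critical square-root boundary for the mean of a stopping time appears in [17], [18]. Sparse mixture priors are standard in minimax testing [19], and mixtures of likelihood ratios are standard in sequential analysis [20]. Replacing a mixture by a finite random sample follows the idea of [21].

### B. Notation

Logarithms are natural. We write $x\wedge y=\min(x,y)$ and $x^+=\max(x,0)$. The Kullback-Leibler divergence is $D(p\|q)$, its binary version is $\mathrm{kl}(\cdot,\cdot)$, and $\mathsf h(p,q)=\|\sqrt p-\sqrt q\|_2$. Probability and expectation under hypothesis $j$ are $\mathbb P_j$ and $\mathbb E_j$.

Unspecified constants may depend on the alphabet size $k$, the bound $B$ below and fixed accuracy parameters such as $\eta$. They never depend on the model or the horizon. The symbol $o(1)$ refers to $R\to0$ and is uniform in the same sense.

## II. Problem Formulation

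Fix an outcome set $\mathcal Y$ of size $k\ge2$. A *model* consists of finite sets $\mathcal H$ of hypotheses and $\mathcal U$ of experiments, distributions $p_h^u$ on $\mathcal Y$, and a positive prior $\rho(1)$ on $\mathcal H$. Under hypothesis $h$, each use of experiment $u$ returns an independent draw from $p_h^u$. The hypothesis to be verified is $h=1$. As in [1], likelihood ratios are bounded.

**Assumption 1.** For a fixed $B>0$ and all $j,u,y$, we have $e^{-B}p_1^u(y)\le p_j^u(y)\le e^Bp_1^u(y)$.

A *strategy* $g$ selects the experiment $U_n$ using past observations and independent randomization. It is *open-loop* if the whole sequence of experiments is drawn in advance, from an arbitrary joint distribution.

Let $\rho(n)$ be the posterior before step $n$, and let $\mathcal C_1(\rho)=\log(\rho_1/(1-\rho_1))$ be the confidence level of [1]. Put $\tilde\rho_j=\rho_j(1)/(1-\rho_1(1))$ and $L_j=\prod_{n\le N}p_j^{U_n}(Y_n)/p_1^{U_n}(Y_n)$. By Bayes' rule, the expected confidence rate is
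$$
J_N(g):=\frac1N\mathbb E_1\big[\mathcal C_1(\rho(N+1))-\mathcal C_1(\rho(1))\big]=\frac1N\mathbb E_1\Big[-\log\sum_{j\ne1}\tilde\rho_jL_j\Big]. \tag{1}
$$
For a fixed model, the optimal limiting rate [1] is
$$
R^*=\max_{\alpha}\min_{j\neq1}\sum_u\alpha_uD(p_1^u\|p_j^u),
$$
where $\alpha$ ranges over distributions on $\mathcal U$. Let $\alpha^*$ be a maximizer.

### A. Fixed Models vs Unrestricted Models

**Definition II.1.** The *guaranteed rate* $\mathsf J_N(R)$ is the infimum of $\sup_gJ_N(g)$ over all models that satisfy Assumption 1 and have $R^*\ge R$. Restricting $g$ to open-loop strategies defines $\mathsf J_N^{\rm ol}(R)$.

Independent sampling from $\alpha^*$, which is optimal in [1], guarantees no positive rate. To see this, let hypothesis 1 say that $2n$ coins are fair. Let the alternatives, equally likely, bias any $n$ of the coins by a fixed amount with arbitrary signs. Then $\alpha^*$ is uniform and $R^*$ does not depend on $n$. The confidence does not change unless some coin is tossed twice, so $J_N\to0$ as $n\to\infty$.

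From now on, let
$$
d=k-1,\qquad b=d/2,\qquad \gamma=\Gamma(b)(e/b)^b,\qquad K=\log(1/R).
$$
Thus $\gamma=\sqrt{2\pi e}$ for $k=2$, $\gamma=e$ for $k=3$, and $\gamma\sim\sqrt{4\pi/k}$ for large $k$.

**Theorem II.1.** Fix $k$, $B$ and $c>0$. As $R\to0$,
$$
\mathsf J_N(R)=(\gamma+o(1))\frac{R}{\log(1/R)}\quad\text{uniformly in }N\ge cK/R,
$$
$$
\mathsf J_N^{\rm ol}(R)=(2+o(1))\frac{R}{\log^2(1/R)}\quad\text{uniformly in }N\ge cK^2/R.
$$

The conditions on $N$ only require the total guaranteed confidence to be bounded away from zero. The theorem follows from Theorems IV.1 and V.1 below.

## III. Optimal Stopping Formulation

We begin with an informal explanation of $\gamma$. Suppose that an experiment is repeated until a stopping time $\tau$. Suppose also that the agent never leaves it, with probability $\Pi(\Delta)$, when the outcomes have divergence $\Delta$ from the prediction. Wald's inequality gives $\Pi(\Delta)/\Delta\le\mathbb E_1\tau$ for each $\Delta$.

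An alternative can place its divergence at any of the $K$ logarithmic scales between $R$ and $1$. The relevant quantity is therefore the integral of $\Pi(\Delta)/\Delta$ against $d\Delta/\Delta$. This section proves finite-horizon versions of two facts: the integral is at most $\gamma\mathbb E_1\tau$, and the constant is sharp.

### A. The Value Function

Let $(b)_i=b(b+1)\cdots(b+i-1)$ and $\phi(v)=\sum_{i\ge0}v^i/(i!\,(b)_i)$. Write $\langle\cdot\rangle_\Delta$ for the uniform average over $\{\theta\in\mathbb R^d:|\theta|^2=2\Delta\}$. For $x\in\mathbb R^d$, $t>0$ and $z=|x|^2/(2t)$, the averaged Gaussian likelihood ratio is
$$
\Lambda_\Delta(x,t):=\big\langle e^{\theta\cdot x-\Delta t}\big\rangle_\Delta=\phi(\Delta tz)e^{-\Delta t}\le e^z. \tag{2}
$$
The same representation gives $\phi(v)\le e^{2\sqrt v}$. Define
$$
f(z)=\int_0^\infty\Big(\phi(sz)-1-\frac{sz}b\Big)e^{-s}\frac{ds}{s^2}=\sum_{i\ge2}\frac{z^i}{i(i-1)(b)_i},
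$$
$$
G(z)=\Gamma(b)\int_b^\infty(z-v)^+v^{-b-1}e^v\,dv,\qquad r=G-f.
$$
Applying $\partial_t+\frac12\nabla^2$ to a function $tF(z)$ gives $\mathcal AF:=zF''+(b-z)F'+F$. At $z=b$, we take second derivatives from the left.

**Lemma III.1.** The following statements hold.

(a) $\mathcal AG=\gamma\mathbf 1\{z>b\}$ and $\mathcal Af=z/b$.

(b) For $z>b$, $\;r''(z)=\frac1{bz}\int_0^\infty(1+v/z)^be^{-v}dv$.

(c) There is $T=T(k)>1$ such that $\int_0^\infty(\phi(sz)e^{-s}-T)^+s^{-2}ds\le G(z)$ for all $z\ge0$.

(d) For each $\eta>0$, there is $C$ such that $\int_1^\infty\phi(sz)e^{-s}s^{-2}ds\ge(1-\eta)G(z)-C$ for all $z\ge0$.

*Proof.* For $z>b$, we have $G''=\Gamma(b)z^{-b-1}e^z$. Hence $(\mathcal AG)'=zG'''+(b+1-z)G''=0$, and $\mathcal AG(b+)=bG''(b+)=\gamma$. The identity for $f$ follows by comparing coefficients. This proves (a).

The series for the incomplete gamma function gives
$$
f''(z)=\sum_{i\ge0}\frac{z^i}{(b)_{i+2}}=\frac{e^z}{bz^{b+1}}\int_0^zv^be^{-v}dv.
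$$
Subtracting this from $G''$ proves (b). Consequently, for large $z$, we have $r(z)=O(z\log z)$ and $r(z)\ge(z/b)(\log z-C)$.

Denote the integral in (c) by $I(z)$. By (2), it vanishes for $z\le\log T$. For larger $z$, define $v_T$ by $\phi(v_T)=T$. Since $\phi(v)\ge1+v/b$,
$$
\begin{aligned}
I(z)-f(z)&\le\int_0^\infty\Big(1+\frac{sz}b-\phi(sz)\wedge T\Big)e^{-s}\frac{ds}{s^2}\\
&\le\frac zb\int_{v_T/z}^\infty e^{-s}\frac{ds}s\le\frac zb\Big(1+\Big(\log\frac z{v_T}\Big)^+\Big).
\end{aligned}
$$
Thus $I(z)-G(z)\le(z/b)(C+1-\log(z\wedge v_T))$. This is negative for all $z>\log T$ when $T$ is large, which proves (c).

Finally, the integral in (d) is at least $f(z)-\phi(z)=G(z)-r(z)-\phi(z)$. Both $r$ and $\phi$ are negligible compared with $G$ as $z\to\infty$. ∎

### B. A Multiscale Wald Inequality

Let $\xi(y)$, $y\in\mathcal Y$, be the vertices of a regular simplex in $\mathbb R^d$, centered at the origin, with $|\xi(y)|^2=d$. Under the uniform distribution $q_0$, the vector $\xi$ has mean zero and identity covariance. Put
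$$
q_\theta(y)=k^{-1}e^{\theta\cdot\xi(y)-\kappa(\theta)},\qquad\lambda_\Delta(x,n)=\big\langle e^{\theta\cdot x-n\kappa(\theta)}\big\rangle_\Delta,
$$
where $\kappa$ normalizes $q_\theta$. The third derivatives of $\kappa$ are bounded, so for all $\theta$,
$$
D(q_0\|q_\theta)=\kappa(\theta),\qquad\big|\kappa(\theta)-|\theta|^2/2\big|\le C|\theta|^3. \tag{3}
$$
Let $X_n$ be the sum of $n$ independent copies of $\xi$ under $q_0$.

**Lemma III.2.** For each $\eta>0$, there is $t_0$ such that every bounded, possibly randomized, stopping time $\tau$ satisfies
$$
\int_0^\infty\mathbb E\big(e^{-\Delta t_0}\lambda_\Delta(X_\tau,\tau)-T\big)^+\frac{d\Delta}{\Delta^2}\le(\gamma+\eta)\,\mathbb E\tau.
$$

*Proof.* At a reachable point $(x,n)$, set $t=n+t_0$ and $z=|x|^2/(2t)$. Since $|x|^2\le dn^2$, we have $z\le bt$. Abbreviate
$$
\tilde\Lambda=e^{-\Delta t_0}\lambda_\Delta(x,n),\qquad\Lambda=\Lambda_\Delta(x,t),\qquad P=e^{-\Delta t_0}\big(1+\Delta(|x|^2/d-n)\big).
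$$
Along the walk, $\tilde\Lambda$ and $P$ are martingales with the same initial value. At time $\tau$, therefore, $\mathbb E(\tilde\Lambda-T)^+=\mathbb E[P-\tilde\Lambda\wedge T]$. We integrate the identity
$$
P-\tilde\Lambda\wedge T=(P-\Lambda)+(\Lambda-T)^++(\Lambda\wedge T-\tilde\Lambda\wedge T) \tag{4}
$$
against $\Delta^{-2}d\Delta$. Each integral converges and $(X_\tau,\tau)$ takes finitely many values, so we may work pointwise.

By (3), the last term of (4) is at most $(\Lambda\wedge T)(1\wedge Cn\Delta^{3/2})$. Using the bound $T$, its integral is at most $Cn^{2/3}$. Using $\Lambda\le e^{bn-\Delta t_0}$, it is also at most $Cne^{bn}t_0^{-1/2}$. For large $t_0$, the smaller of these is at most $\eta n/2$ for every $n$.

We evaluate the first term using the definition of $f$ and the identity $\int_0^\infty(e^{-\Delta t_0}-e^{-\Delta t})\,d\Delta/\Delta=\log(t/t_0)$. The second term integrates to at most $tG(z)$ by Lemma III.1(c). Together they contribute at most
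$$
\Phi(x,t)=t\,r(z)+\big(|x|^2/d-t\big)\log(t/t_0)+t-t_0.
$$
Since $\Phi(0,t_0)=0$, it suffices to show that the expected increment of $\Phi$ in one step is at most $\gamma+O(t^{-1/2})$.

The next value $z'$ of $z$ satisfies
$$
z'-z=\frac{x\cdot\xi+b-z}{t+1},\qquad|z'-z|\le C\sqrt{(1+z)/t}.
$$
Using $z\le bt$, we obtain
$$
V:=\frac{t+1}2\,\mathbb E(z'-z)^2=z+\frac{z^2}{2t}+O\Big(\frac{1+z}t\Big)=O(1+z).
$$
By Lemma III.1(b), $r''(z)=1/(b(1+z))+O((1+z)^{-2})$, and $r'''(z)=O((1+z)^{-2})$ for $z\ne b$. At $b$, the function $r''$ jumps upward by $\gamma/b$. For large $t_0$, its values between $z$ and $z'$ are therefore at most
$$
r''(z)+(\gamma/b)\mathbf 1\{z\le b\}+O\big(t^{-1/2}(1+z)^{-3/2}\big).
$$
By Taylor's formula and Lemma III.1(a),
$$
\begin{aligned}
(t+1)\mathbb E\,r(z')-t\,r(z)&\le r+(b-z)r'+Vr''+\gamma\mathbf 1\{z\le b\}+O(t^{-1/2})\\
&=\gamma-\frac zb+\frac z{2bt}+O(t^{-1/2}).
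\end{aligned}
$$
The remaining terms of $\Phi$ have expected increment
$$
\Big(\frac zb-1\Big)t\log\Big(1+\frac1t\Big)+1=\frac zb-\frac z{2bt}+O(1/t).
$$
Adding the last two displays and enlarging $t_0$ completes the proof. ∎

### C. Attaining the Constant

Let $W$ be a Brownian motion in $\mathbb R^d$ started at zero. For $a>b$ and $m>1$, define
$$
\sigma=\inf\{t\ge1:|W_t|^2\le2at\}.
$$
Let $\Pi(v)$ be the probability that $\sigma>m$ when the drift has squared length $2v$. Expectations below are taken with zero drift. By change of measure and rotation invariance,
$$
\Pi(v)=\mathbb E[\Lambda_v(W_m,m);\sigma>m]. \tag{5}
$$
In particular, $\Pi$ is continuous.

**Lemma III.3.** For any $\eta,C_0>0$, there are $a>b$, $m>1$ and $\bar v<\infty$ such that
$$
\int_{1/m}^{\bar v}\Pi(v)\frac{dv}{v^2}\ge(\gamma-\eta)c_0,\qquad\text{where }c_0:=\mathbb E[\sigma\wedge m]+C_0\,m\,\Pi(0).
$$

*Proof.* Put $Z_t=|W_t|^2/(2t)$. Stopping the martingale $t(Z_t-b)$ at $\sigma\wedge m$ gives
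$$
(a-b)\,\mathbb E[\sigma\wedge m;\sigma>1]\le\mathbb E[Z_1-b;Z_1>a].
$$
Hence $\mathbb E\sigma<\infty$, and so $m\Pi(0)\to0$ as $m\to\infty$. Wald's identity now gives equality with $\sigma$ in place of $\sigma\wedge m$. It follows that $\mathbb E\sigma\to\infty$ as $a\downarrow b$.

By Lemma III.1(a), $tG(Z_t)-\gamma t$ is a local martingale on $[1,\sigma\wedge m]$. Given $W_1$, it is uniformly integrable. Indeed, $G(z)\le Ce^z$, and the positive local martingale $(2t-1)^{-b}\exp(|W_t|^2/(2t-1))$ bounds the moment of $e^{Z_t}$ of order $2m/(2m-1)>1$ at all stopping times in $[1,m]$. Since $Z_\sigma\le a$ and $G$ is nonnegative and nondecreasing, optional stopping gives
$$
\mathbb E[mG(Z_m);\sigma>m]\ge(\gamma-G(a))\,\mathbb E[\sigma\wedge m]-\gamma.
$$
By (5) and Lemma III.1(d), for any $\eta'\in(0,1)$,
$$
\int_{1/m}^\infty\Pi(v)\frac{dv}{v^2}\ge(1-\eta')\big((\gamma-G(a))\,\mathbb E[\sigma\wedge m]-\gamma\big)-C_{\eta'}\,m\Pi(0).
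$$
Recall that $G(b)=0$. The lemma follows by choosing, in order, $\eta'$ small, $a$ close to $b$, $m$ large and $\bar v$ large. ∎

## IV. Upper Bounds on the Confidence Rate

In this section, we construct models in which no strategy exceeds the rates of Theorem II.1. Fix $\eta\in(0,1/4)$ and let $R$ be small. There are $M$ experiments, all with outcome distribution $q_0$ under hypothesis 1. A *random alternative* $\Theta=(\theta_u)_u$ is generated as follows.

1. Draw a scale $\Delta$ from a distribution $w$ on $[R^{1-\eta},R^\eta]$.
2. Independently for each $u$, with probability $\nu=(1+\eta)R/\Delta$, draw $\theta_u$ uniformly from the sphere $|\theta|^2=2\Delta$. Otherwise set $\theta_u=0$.

Under this alternative, experiment $u$ has distribution $q_{\theta_u}$. All one-step log-likelihood ratios tend to zero with $R$, so Assumption 1 holds.

Suppose that a history contains $n_u$ uses of $u$, and that the corresponding vectors $\xi(Y_n)$ sum to $x_u$. Averaging the likelihood ratio $L_\Theta$ given $\Delta$ yields
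$$
\bar L_\Delta=\prod_u\big(1-\nu+\nu\lambda_\Delta(x_u,n_u)\big).
$$
Define $\mathcal D=\int\mathbb E_1[-\log\bar L_\Delta]\,w(d\Delta)$.

**Lemma IV.1.** (a) If $w(d\Delta)\propto d\Delta/\Delta$, then every strategy stopped at a bounded stopping time $\tau$ satisfies
$$
\mathcal D\le\Big(\frac{(1+\eta)^2(\gamma+\eta)}{1-2\eta}+o(1)\Big)\frac RK\,\mathbb E_1\tau.
$$
(b) If $w(d\Delta)\propto\log(\Delta/R)\,d\Delta/\Delta$, then every open-loop strategy of length $N$ satisfies
$$
\mathcal D\le\Big(\frac{2(1+\eta)}{(1-\eta)(1-2\eta)}+o(1)\Big)\frac R{K^2}\,N.
$$

*Proof.* Generate the outcomes of each experiment in advance. Given the randomization and the outcomes of the other experiments, $n_u$ is a bounded stopping time for the outcomes of $u$. Thus $\lambda=\lambda_\Delta(x_u,n_u)$ has mean one. The contribution of $u$ at scale $\Delta$ is therefore
$$
D_\Delta=\mathbb E_1\psi(\nu(\lambda-1)),\qquad\psi(x)=x-\log(1+x).
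$$
For $x\ge-1/2$, we have $\psi'(x)\le1$ and $\psi(x)\le x^2\wedge|x|$.

(a) These bounds give
$$
\psi(\nu(\lambda-1))\le\nu(\lambda-2T)^++\nu^2(\lambda\wedge2T-1)^2.
$$
The last square is at most $C(\lambda-1-\log\lambda)$. Jensen's inequality and (3) give
$$
\mathbb E_1[\lambda-1-\log\lambda]\le2\Delta\,\mathbb E_1n_u. \tag{6}
$$
The second term therefore contributes $O(R^{1+\eta})\mathbb E_1n_u$.

For small $R$, we have $e^{\Delta t_0}\le1+\eta$ on the support of $w$. Hence $(\lambda-2T)^+\le(1+\eta)(e^{-\Delta t_0}\lambda-T)^+$. The normalizing constant of $w$ is $(1-2\eta)K$, so Lemma III.2 yields
$$
\int\nu\,\mathbb E_1(\lambda-2T)^+\,w(d\Delta)\le\frac{(1+\eta)^2(\gamma+\eta)}{1-2\eta}\,\frac RK\,\mathbb E_1n_u. \tag{7}
$$
Summing over $u$ proves (a).

(b) Condition on the design, so that $n=n_u$ is fixed. Put $\ell=\log(\Delta/R)\ge\eta K$. For fixed $s\in(0,1]$, Jensen's inequality and (3) give
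$$
\mathbb E_1\lambda^{1+s}\le\exp\big((s(1+s)+o(1))\,n\Delta\big).
$$
If $n\Delta\le1$, it follows that $D_\Delta\le\nu^2(\mathbb E_1\lambda^2-1)=O(nR^{1+\eta})$. If $1<n\Delta<(1-\eta)\ell$, then $\nu\le2nR$ and
$$
D_\Delta\le\nu^{1+\eta}\big(1+\mathbb E_1\lambda^{1+\eta}\big)\le4\nu e^{-(\eta^3-o(1))\ell}=O\big(nR^{1+\eta^4/2}\big).
$$
Both contributions are $o(nR/K^2)$.

At the remaining scales, if any, we use $D_\Delta\le-\log(1-\nu)=(1+o(1))\nu$. Let $\Delta_*$ be the smallest such scale and $\ell_*$ its value of $\ell$. Then $n\Delta_*\ge(1-\eta)\ell_*$, and
$$
\int_{\Delta_*}^\infty\nu\,\ell\,\frac{d\Delta}\Delta=(1+\eta)R\,\frac{\ell_*+1}{\Delta_*}\le\Big(\frac{1+\eta}{1-\eta}+o(1)\Big)nR.
$$
Divide by the normalizing constant $(1-2\eta)K^2/2$ and sum over $u$. ∎

The next lemma replaces the random alternative by a finite model.

**Lemma IV.2.** Let $R$ be small, $N,A\ge1$, $\zeta\in(0,1)$ and $M\ge(NA/(\zeta R))^3$. There is a model with $M$ experiments, $M$ alternatives and $R^*\ge R$ in which every history of length at most $N$ satisfies
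$$
\frac1M\sum_{j\neq1}L_j\ge\mathbb E_\Theta[L_\Theta\wedge A]-\zeta. \tag{8}
$$

*Proof.* Draw $M$ independent random alternatives. Given $\Delta$, the divergences $\kappa(\theta_u)$ are independent, lie in $[0,1]$ and have mean $(1+\eta+o(1))R$. By Hoeffding's inequality, the probability that some alternative has average divergence below $R$ is at most $M\exp(-M\eta^2R^2/2)$. Outside this event, the uniform distribution on experiments shows that $R^*\ge R$.

There are at most $2(kM)^N$ histories. For each of them, (8) fails with probability at most $\exp(-2M\zeta^2/A^2)$. Since $MR^2\ge M^{1/3}$ and $M\zeta^2/A^2\ge N^2M^{1/3}$, the total failure probability tends to zero. ∎

**Theorem IV.1.** In the ranges of Theorem II.1, $\mathsf J_N(R)\le(\gamma+o(1))R/K$ and $\mathsf J_N^{\rm ol}(R)\le(2+o(1))R/K^2$.

*Proof.* For small $R$, we have $e^{-N}\le L_\Theta\le e^N$. Apply Lemma IV.2 with $A=e^N$ and $\zeta=e^{-2N}$, and take the uniform prior. The mixture in (1) is then at least $(1-e^{-N})\int\bar L_\Delta\,w(d\Delta)$. Jensen's inequality gives $NJ_N(g)\le\mathcal D+2e^{-N}$. Now apply Lemma IV.1, in which $\eta$ is arbitrary. ∎

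## V. Strategy Design

A *test* is a strategy together with a stopping time and a decision to accept or reject hypothesis 1. It is an *$(\varepsilon,\delta)$-test* if it rejects with probability at most $\varepsilon$ under hypothesis 1 and accepts with probability at most $\delta$ under each alternative.

### A. Probes

A *probe* draws $u$ from $\alpha^*$, repeats that experiment some number of times, and may raise an *alarm*.

**Lemma V.1.** Suppose that a probe never uses more than $\bar\mu$ observations. Under hypothesis 1, suppose that its mean length is at most $\mu$ and its alarm probability is at most $\pi_0$. Under each alternative, suppose that its alarm probability is at least $\pi_1$. Then for $\eta\in(0,1/4)$ and $n=\lfloor(1-\eta)N/\mu\rfloor$, there is an $(\varepsilon,\delta)$-test using at most $N$ observations, with
$$
\varepsilon=\frac{\bar\mu}{\eta^2N}+\frac{\pi_0}{\eta^2\pi_1},\qquad\delta=e^{-(1-2\eta)n\pi_1}.
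$$

*Proof.* Run $n$ independent probes. Accept if they finish within $N$ observations and the number $Q$ of alarms is at most $\eta^2n\pi_1$.

Under hypothesis 1, the total length has mean at most $(1-\eta)N$ and variance at most $N\bar\mu$. The inequalities of Chebyshev and Markov give the stated $\varepsilon$. Under an alternative, $\mathbb E_j\eta^Q\le e^{-(1-\eta)n\pi_1}$. Markov's inequality and $\eta\log(1/\eta)\le1$ give the stated $\delta$. ∎

Fix the experiment of a probe. Write $p=p_1^u$, and let $q$ be the actual outcome distribution. Let $\hat q$ be the empirical distribution of $n$ outcomes. For some $c_B>0$, Assumption 1 and the bound $\mathsf h^2\le\chi^2$ give
$$
\mathsf h^2(p,q)\ge c_BD(p\|q),\qquad\mathbb E\,\mathsf h^2(\hat q,q)\le d/n. \tag{9}
$$
We also use $D\ge\mathsf h^2$, which holds for all pairs of distributions.

Assumption 1 allows $p$ to have very small entries, and we deal with them by pooling. Call a scale $s$ *regular* if $s\ge K$ and no outcome has $1/K<sp(y)<K$. For fixed $s_0>0$, the irregular scales above $s_0$ have measure $O(\log K)$ with respect to $ds/s$.

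At a regular scale, form a pool from a most likely outcome and all outcomes with $sp(y)\le1/K$. Replace each observation in the pool by a uniform draw from the pool. The resulting distributions $\bar p,\bar q$ satisfy
$$
s\min_y\bar p(y)\ge K/k,\qquad sD(\bar p\|\bar q)=sD(p\|q)+O(1/K). \tag{10}
$$
The second relation holds because the rare outcomes have total mass $O(1/(sK))$ and $(x,y)\mapsto x\log(x/y)$ is Lipschitz on the cone $e^{-B}x\le y\le e^Bx$.

If a distribution $q'$ has $s\,\mathsf h^2(q',\bar p)=O(1)$, then (10) implies $q'/\bar p\to1$ uniformly. A Taylor expansion then gives
$$
D(\bar p\|q')\sim D(q'\|\bar p)\sim\tfrac12\chi^2(q'\|\bar p)\sim2\,\mathsf h^2(q',\bar p). \tag{11}
$$

### B. Adaptive Verification

Fix $\eta\in(0,1/4)$. Set $C_1=64d/(c_B\eta^2)$ and $C_0=2(C_1+B)$, and take $a,m,\bar v,c_0$ from Lemma III.3. Let $s_0=1/(mB)$ and $S=\bar v/(\eta R)$. The probe has three steps.

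1. *Scale.* Draw $s$ with density $s_0/s^2$ on $[s_0,\infty)$. If $s>S$, end without an alarm. If $s$ is irregular, skip step 2.
2. *Screening.* Collect pooled observations, and let $\chi_n^2$ be Pearson's statistic of the first $n$ of them against $\bar p$. End without an alarm at the first $n\ge s$ with $\chi_n^2\le2a$. Go to step 3 if this has not happened by $n=\lceil ms\rceil$.
3. *Confirmation.* Collect fresh, unpooled observations in rounds of length $\lceil C_1ms\rceil$. A round is *positive* if its empirical distribution has $\mathsf h^2(\hat q,p)>c_B/(4ms)$. After each round, end without an alarm unless a strict majority of the rounds so far are positive. Raise an alarm after surviving $\lceil\log(SK/s)\rceil$ rounds.

Step 2 determines the rate. Its threshold $2a$ is slightly larger than $d$, the null mean of Pearson's statistic.

**Lemma V.2.** If $R^*\ge R$, this probe satisfies the conditions of Lemma V.1 with $\bar\mu=O(R^{-1}\log K)$, $\pi_0=o(R)$ and
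$$
\mu=(s_0c_0+o(1))K,\qquad\pi_1=\big((1-\eta)^2(\gamma-\eta)s_0c_0-o(1)\big)R.
$$

*Proof.* We first analyze screening. Uniformly over regular $s$ and pairs with $sD(p\|q)\le\bar v$, we claim that step 2 is passed with probability $\Pi(sD(p\|q))+o(1)$. We also claim that its mean length when $q=p$ is $s(\mathbb E[\sigma\wedge m]+o(1))$.

It suffices to check these claims along sequences with $R\to0$ and $sD(p\|q)\to v$. Let $N_y(n)$ be the pooled counts. The vector with entries $(N_y(n)-n\bar p(y))/\sqrt{\bar p(y)}$ is a random walk in a $d$-dimensional subspace, and its squared length is $n\chi_n^2$. By (10) and (11), its increments have size $o(\sqrt s)$, covariance tending to the identity, and mean of squared length $(2v+o(1))/s$.

Rescale time by $s$ and space by $\sqrt s$, and rotate the subspace. By the functional central limit theorem, the walk converges to Brownian motion with a drift of squared length $2v$. Almost surely, this motion is off the boundary $|x|^2=2at$ at times $1$ and $m$, and crosses the boundary immediately on first reaching it. Thus $\sigma\wedge m$ and $\mathbf 1\{\sigma>m\}$ are almost surely continuous functionals of the path. Both are bounded, and the claims follow.

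Next consider confirmation. By (9) and Markov's inequality, a round is positive with probability at most $\eta^2/16$ when $q=p$. The chance of surviving $i$ rounds is then at most $2^i(\eta/4)^i\le e^{-2i}$. Since $ms\ge1/B$, the mean length of step 3 is at most $C_0ms$.

If instead $D(p\|q)\ge1/(ms)$, the triangle inequality shows that a round fails to be positive with probability at most $\eta^2/16$. Step 3 then raises an alarm with probability at least $1-\sum_{i\ge1}(\eta/2)^i\ge1-\eta$.

We now average over $s$. Under hypothesis 1, the mean length is at most
$$
s_0\int_{s_0}^S(c_0+o(1))\frac{ds}s+O(\log K)=(s_0c_0+o(1))K.
$$
The alarm probability is at most $s_0\int_{s_0}^Ss^{-2}(s/(SK))^2ds=o(R)$. The maximal length is $O(S\log K)$.

Suppose that $\Delta=D(p\|q)\ge\eta R$. Since $\Delta\le B$, the interval $[1/(m\Delta),\bar v/\Delta]$ lies in $[s_0,S]$. Substituting $v=s\Delta$ shows that the alarm probability is at least
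$$
(1-\eta)s_0\Delta\int_{1/m}^{\bar v}(\Pi(v)-o(1))\frac{dv}{v^2}\ge\big((1-\eta)(\gamma-\eta)s_0c_0-o(1)\big)\Delta.
$$
With $\Delta-\eta R$ in place of $\Delta$, the last bound holds for every $q$. It is affine in the divergence, and the $\alpha^*$-average of the divergence is at least $R$ under each alternative. This gives $\pi_1$. ∎

### C. Open-Loop Verification

Now put $s_0=1/B$, $S=1/(\eta R)$ and $\ell(s)=\log(S/s)+\eta K$. Draw $s$ with density $s_0/s^2$ on $[s_0,\infty)$, and do nothing if $s>S$.

- At a regular scale, take $n=\lceil(1+\eta)s\ell(s)\rceil$ pooled observations. Raise an alarm if $nD(\hat q\|\bar p)\ge\ell(s)$.
- At an irregular scale, take $n=\lceil2s\ell(s)/c_B\rceil$ unpooled observations. Raise an alarm if $nD(\hat q\|p)\ge\ell(s)$.

The lengths do not depend on the outcomes, so the resulting strategy is open-loop.

**Lemma V.3.** If $R^*\ge R$, this probe satisfies the conditions of Lemma V.1 with $\bar\mu=O(K/R)$, $\pi_0=o(R)$ and
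$$
\mu=s_0(1+\eta)\big(\tfrac12+\eta+o(1)\big)K^2,\qquad\pi_1=s_0(1-\eta-o(1))R.
$$

*Proof.* The bound on $\bar\mu$ follows from $s\ell(s)=O(SK)$. The value of $\mu$ follows from $\int_{s_0}^S\ell(s)\,ds/s=(\frac12+\eta+o(1))K^2$, since irregular scales contribute only $O(K\log K)$.

Agrawal [22] proved that for $n$ samples from any distribution $p$ on $d+1$ points and any $\ell>d$,
$$
\mathbb P[nD(\hat q\|p)\ge\ell]\le e^{-\ell}(e\ell/d)^d.
$$
Integrating over $s$ gives $\pi_0=O(R^{1+\eta}K^{d+1})=o(R)$.

Suppose that $sD(p\|q)\ge1$. Since $s/n=O(1/K)$, (9) shows that the Hellinger distance from $\hat q$ to the sampled distribution is $o(s^{-1/2})$ in probability.

At an irregular scale, this gives $sD(\hat q\|p)\ge c_B-o(1)$ with probability $1-o(1)$. At a regular scale, (10) and (11) give $s\,\mathsf h^2(\bar q,\bar p)\ge\frac12-o(1)$, and the same bound holds for $\hat q$ with probability $1-o(1)$. It implies $sD(\hat q\|\bar p)\ge1-o(1)$: use (11) if $s\,\mathsf h^2(\hat q,\bar p)\le1$, and $D\ge\mathsf h^2$ otherwise.

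In both cases an alarm occurs with probability $1-o(1)$. Integrating over $1/D(p\|q)\le s\le S$ gives an alarm probability of at least $(1-o(1))s_0(D(p\|q)-\eta R)$. Averaging over $\alpha^*$ gives $\pi_1$. ∎

**Theorem V.1.** Fix $c,\varepsilon>0$. For all sufficiently small $R$, the following hold in every model with $R^*\ge R$.

(a) For $N\ge cK/R$, there is an $(\varepsilon,e^{-(\gamma-\varepsilon)NR/K})$-test using at most $N$ observations.

(b) For $N\ge cK^2/R$, there is an open-loop $(\varepsilon,e^{-(2-\varepsilon)NR/K^2})$-test using at most $N$ observations.

Consequently, the lower bounds of Theorem II.1 hold.

*Proof.* Apply Lemma V.1 to the two probes with $\eta$ small. In each case $\bar\mu/N\to0$, $\pi_0/\pi_1\to0$ and $N/\mu\to\infty$. This proves (a) and (b).

Pad the test to $N$ observations. By (1), $NJ_N(g)$ is the divergence between the law of the history under hypothesis 1 and its law under the mixture of alternatives. For $\varepsilon\le1/2$, data processing applied to an $(\varepsilon,\delta)$-test gives $NJ_N(g)\ge(1-\varepsilon)\log(1/\delta)-H_2(\varepsilon)$, where $H_2$ is the binary entropy. In the stated ranges, $\log(1/\delta)$ is bounded away from zero. Since $\varepsilon$ is arbitrary, the lower bounds follow. ∎

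This completes the proof of Theorem II.1.

The construction uses only the inequality $\int D(p_1^u\|p_j^u)\,\alpha^*(du)\ge R$, so it also applies to infinite classes. For example, a binary regression function can be verified against all functions that satisfy Assumption 1 and have average divergence at least $R$ from it. No smoothness or entropy condition is needed.

## VI. Stopping Time Formulation

For a given model, let $\mathsf N(\varepsilon,\delta)$ be the infimum of $\mathbb E_1\tau$ over all $(\varepsilon,\delta)$-tests, where $\tau$ is the number of observations. The same constant $\gamma$ governs this quantity. At fixed error probabilities, the lower bound needs only models of polynomial size.

**Theorem VI.1.** Fix $\varepsilon,\eta_0\in(0,1/2)$.

(a) For all small $R$, all $\delta\le1/2$ and all models with $R^*\ge R$,
$$
\mathsf N(\varepsilon,\delta)\le(1+\eta_0)\frac{K\log(1/\delta)}{\gamma R}.
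$$
(b) For each fixed $\delta\le1/2$, there is $C$ with the following property. For all small $R$, some model with $R^*\ge R$ and at most $R^{-C}$ hypotheses and experiments satisfies
$$
\mathsf N(\varepsilon,\delta)\ge(1-\eta_0)\frac{K\,\mathrm{kl}(1-\varepsilon,\delta)}{\gamma R}.
$$

The bounds match as $\varepsilon,\eta_0\to0$.

*Proof.* Part (a) follows from Theorem V.1(a).

For (b), let $\eta$ be small, and put $N_0=K\,\mathrm{kl}(1-\varepsilon,\delta)/(\gamma R)$ and $N=\lceil N_0/\eta\rceil$. Use the prior of Lemma IV.1(a). Take the model of Lemma IV.2 with the smallest admissible $M$, with $\zeta=\eta$ and with $A=R^{-C_2/\eta}$, where $C_2$ is specified below. This model has polynomial size.

We need only consider tests with $\mathbb E_1\tau\le N_0$. Truncate such a test by rejecting at time $N$ if it has not stopped. This raises its rejection probability under hypothesis 1 by at most $\eta$.

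Let $\mathbb Q$ be the joint law of $\Delta$, $\Theta$ and the history when the test is run against the random alternative. Define $\tilde{\mathbb P}$ by $d\tilde{\mathbb P}=d\mathbb Q/\bar L_\Delta$. Under $\tilde{\mathbb P}$, the scale and the history have law $w\otimes\mathbb P_1$, and $\Theta$ has its posterior law given them. Moreover, $D(\tilde{\mathbb P}\|\mathbb Q)=\mathcal D$. We claim that
$$
\tilde{\mathbb E}(\log L_\Theta)^+\le C_2K \tag{12}
$$
for a constant $C_2$ that depends on neither $M$ nor the test.

Given (12), consider the event that the test accepts and $L_\Theta\le A$. Its $\tilde{\mathbb P}$-probability is at least $1-\varepsilon-2\eta$. By (8), its $\mathbb Q$-probability is at most $\delta+\eta$. Thus $\mathcal D\ge\mathrm{kl}(1-\varepsilon-2\eta,\delta+\eta)$, and Lemma IV.1(a) proves (b) for small $\eta$.

It remains to prove (12). Fix $u$ and write $\lambda=\lambda_\Delta(x_u,n_u)$. The posterior mean of the contribution of $u$ to $\log L_\Theta$ is
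$$
F_u=\frac{\nu\lambda(\log\lambda+I_u)}{1-\nu+\nu\lambda},
$$
where $I_u$ is the divergence of the posterior of $\theta_u$, given $\theta_u\neq0$, from the uniform law on its sphere.

Let $\omega$ be the oscillation of $\theta\cdot x_u-n_u\kappa(\theta)$ on that sphere. Then $\omega\le C(\sqrt\Delta\,|x_u|+\Delta n_u)$, and hence
$$
I_u\le\omega\wedge\omega^2\le C\Delta(|x_u|^2+n_u).
$$
The same function is $O(N)$-Lipschitz in the direction of $\theta$. Its posterior density is therefore at most $CN^d$, which gives $I_u=O(K)$.

If $\lambda\le3T$, we use
$$
\frac{\lambda\log\lambda}{1-\nu+\nu\lambda}\le\lambda\log\lambda\le\lambda-1+C(\lambda-1-\log\lambda).
$$
If $\lambda>3T$, we use $\lambda\le3(\lambda-2T)$ and $\log\lambda\le K+\nu\lambda$. In both cases,
$$
F_u\le\nu(\lambda-1)+C\nu\big[\lambda-1-\log\lambda+\Delta(|x_u|^2+n_u)+K(\lambda-2T)^+\big].
$$
Now $\mathbb E_1\lambda=1$ and $\mathbb E_1|x_u|^2=d\,\mathbb E_1n_u$. Together with (6) and (7), summation over $u$ gives $\tilde{\mathbb E}\log L_\Theta\le CRN$.

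Finally, Jensen's inequality gives $\bar L_\Delta\ge e^{-2RN}$, so $\tilde{\mathbb E}[1/L_\Theta]=\tilde{\mathbb E}[1/\bar L_\Delta]\le e^{2RN}$. The negative part of $\log L_\Theta$ therefore has mean at most $2RN+\log2$. Since $RN=O(K)$, (12) follows. ∎

**Corollary VI.1.** There are $c,C>0$, depending only on $k$ and $B$, such that every model with $R^*>0$ satisfies, for all $\delta\le1/4$,
$$
c\,\frac{\log(1/\delta)}{R^*}\le\mathsf N(1/4,\delta)\le C\,\frac{\log(1/\delta)}{R^*}\log\Big(2+\frac1{R^*}\Big).
$$

*Proof.* The lower bound is the classical one [2]. Data processing gives
$$
\mathrm{kl}(3/4,\delta)\le\sum_u\mathbb E_1[n_u]\,D(p_1^u\|p_j^u)
$$
for every $j$, and the minimum of the right side over $j$ is at most $R^*\mathbb E_1\tau$. For the upper bound, apply Theorem VI.1(a) with $R=R^*\wedge R_0$ for a small constant $R_0$, and recall that $R^*\le B$. ∎

**Corollary VI.2.** Let $k\ge3$ and let $R$ be small. Over models with $R^*\ge R$ and at most $M\ge2$ hypotheses, the supremum of $\mathsf N(1/4,1/4)$ is of order $R^{-1}\log\min(M,1/R)$.

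*Proof.* Sample $N$ experiments independently from $\alpha^*$, and accept if $L_j<1$ for every $j$. Each pairwise error probability is at most $\mathbb E_1\sqrt{L_j}\le(1-c_BR/2)^N$. Thus $O(R^{-1}\log M)$ observations suffice. Theorem VI.1(a) supplies the other upper bound.

For the lower bound, let $C$ be the exponent in Theorem VI.1(b) for binary outcomes, and put $R'=\max(R,M^{-1/C})$. If $R'$ is too large for that theorem, then $M$ is bounded. In that case, apply Corollary VI.1 to a model with two hypotheses and $R^*=R$.

Otherwise, take the binary model for $R'$ and replace each outcome by an erasure symbol with probability $1-R/R'$. This multiplies $R^*$ by $R/R'$. A test for the erased model can be simulated in the original one using $(R/R')\mathbb E_1\tau$ observations on average. Hence $\mathbb E_1\tau\ge cR^{-1}\log(1/R')$, as required. ∎

## VII. Conclusion

We studied hypothesis verification without any restriction on the size of the model. The Kullback-Leibler game of Chernoff and of [1] determines the sample complexity of every model up to one logarithmic factor. As $R^*\to0$, the guaranteed rate is $\gamma R^*/\log(1/R^*)$ with feedback and $2R^*/\log^2(1/R^*)$ without it. The adaptive constant comes from an optimal stopping problem whose boundary is the null mean of Pearson's statistic.

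The sharp constants are worst-case statements for a fixed alphabet and a fixed likelihood-ratio bound. Two problems remain open: identifying which individual models incur the logarithmic loss, and treating alphabets that grow with $1/R^*$.

## References

[1] D. Kartik, A. Nayyar and U. Mitra, "Sequential experiment design for hypothesis verification," *Asilomar Conference on Signals, Systems, and Computers*, 2018.

[2] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, vol. 30, 1959.

[3] S. Nitinawarat, G. K. Atia and V. V. Veeravalli, "Controlled sensing for multihypothesis testing," *IEEE Trans. Automat. Control*, vol. 58, 2013.

[4] M. Naghshvar and T. Javidi, "Active sequential hypothesis testing," *Ann. Statist.*, vol. 41, 2013.

[5] R. Keener, "Second order efficiency in the sequential design of experiments," *Ann. Statist.*, vol. 12, 1984.

[6] S. P. Lalley and G. Lorden, "A control problem arising in the sequential design of experiments," *Ann. Probab.*, vol. 14, 1986.

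[7] D. Kartik, A. Nayyar and U. Mitra, "Fixed-horizon active hypothesis testing," arXiv:1911.06912.

[8] D. Kartik, A. Nayyar and U. Mitra, "Testing for anomalies: Active strategies and non-asymptotic analysis," arXiv:2005.07696.

[9] Z. Lin, H. N. Nguyen, J. Xu and I. Ruchkin, "Finite-sample analysis of elimination in active hypothesis testing," arXiv:2605.01039.

[10] R. Degenne and G. Serré, "The optimal rates of sequential testing and bandit identification," arXiv:2612.05673.

[11] O. Goldreich, *Introduction to Property Testing*, Cambridge University Press, 2017.

[12] A. Blanca, Z. Chen, D. Štefankovič and E. Vigoda, "Complexity of high-dimensional identity testing with coordinate conditional sampling," *COLT*, 2023.

[13] M. L. Malloy, G. Tang and R. D. Nowak, "The sample complexity of search over multiple populations," *IEEE Trans. Inform. Theory*, vol. 59, 2013.

[14] K. Chandrasekaran and R. Karp, "Finding a most biased coin with fewest flips," *COLT*, 2014.

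[15] K. Jamieson, D. Haas and B. Recht, "The power of adaptivity in identifying statistical alternatives," *NeurIPS*, 2016.

[16] X.-Y. Gong and M. Sellke, "Asymptotically optimal pure exploration for infinite-armed bandits," *NeurIPS*, 2023.

[17] D. Blackwell and D. Freedman, "A remark on the coin tossing game," *Ann. Math. Statist.*, vol. 35, 1964.

[18] L. A. Shepp, "A first passage problem for the Wiener process," *Ann. Math. Statist.*, vol. 38, 1967.

[19] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, 2003.

[20] H. Robbins, "Statistical methods related to the law of the iterated logarithm," *Ann. Math. Statist.*, vol. 41, 1970.

[21] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inform. Theory*, vol. 39, 1993.

[22] R. Agrawal, "Finite-sample concentration of the multinomial in relative entropy," *IEEE Trans. Inform. Theory*, vol. 66, 2020.
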